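# EXACT LOADING OF RANDOM OBJECTS UP TO THE LIMIT OF LOCAL EXCHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let k ≥ 3 be fixed. Suppose that kn objects, with weights independent and uniform on R consecutive integers, are to be placed k to a box so that the n loads differ by at most one. This paper presents a randomized routine which finds such a loading with high probability, in polynomial time, when $\sqrt n\le R\le n^{k/2}/(\log n)^{7k}$. For $R=n^{k/2+\delta}$ with δ > 0 sufficiently small, it succeeds in time $\exp(n^{2\delta/(k-2)+o(1)})$. A barrier with the same exponent is also established. For these R, redrawing k weights with their sum fixed forces, with high probability, a change in $\Omega(n^{2\delta/(k-2)})$ boxes of any solution. Algorithms of smaller sensitivity, or of smaller polynomial degree, therefore fail. The barrier concerns these classes of algorithms only.

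## I. INTRODUCTION

In the loading problem, objects of given weights are assigned to boxes of given capacities. Fisk and Hung [4] attack it in two stages. A surrogate relaxation merges the boxes and selects objects for their total capacity. An exchange routine then tries to distribute the selection among the boxes, and success proves optimality. Their routine nearly always succeeded for weights between 10 and 100 and a few boxes.

This leaves open how far exchanges can be pushed when the boxes are many, each holds few objects, and the weights are finely graded. We study that question when there is no spare capacity.

PROBLEM (P): Given kn weights drawn independently and uniformly from {1, …, R}, partition the objects into n sets of size k whose total weights differ by at most one.

We call such a partition a *balanced loading*. It attains the surrogate bound when the capacities are as equal as possible and add up to the total weight. Shifting all weights by a constant does not change the problem. The case k = 3 is a random version of the strongly NP-complete problem 3-PARTITION [9].

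Coffman et al. [3] treat perfect packings for fixed discrete distributions. Borgs, Chayes and Pittel [2] and Pittel [15] study the existence of perfect partitions into a fixed number of parts. The closest earlier result known to us is that of Müyesser and Pokrovskiy [14]. They partition random-like subsets of a group of order R into zero-sum triples when the density is at least $R^{-1/10^{100}}$. This corresponds to R barely larger than n. We know of no earlier polynomial algorithm for (P) substantially beyond that range.

Throughout, k ≥ 3 is fixed, constants may depend on k, and

$$L=\lceil\log n\rceil,\qquad \Lambda=(R^2/n^k)^{1/(k-2)}.$$

THEOREM 1: There are a constant δ₀ > 0 and a randomized algorithm which, for $\sqrt n\le R\le n^{k/2+\delta_0}$, finds a balanced loading with probability $1-n^{-\omega(1)}$. Its running time is

(a) polynomial in n if $R\le n^{k/2}/L^{7k}$, and

(b) at most $\exp(L^{O(1)}(1+\Lambda))$ otherwise.

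Let a denote the list of weights. Form a′ by choosing k objects at random and redrawing their weights uniformly, subject to keeping their sum.

THEOREM 2: There is a constant c₀ > 0 such that the following hold for $n^{k/2}\le R\le n^{k-1}$, with J = c₀Λ.

(a) With probability $1-O(n^{-1/2})$, every balanced loading of a differs from every balanced loading of a′ in more than J boxes.

(b) Suppose an algorithm solves (P) with probability p. If it is run on a and a′ with the same random bits, its outputs differ in at least $J(p^2-O(n^{-1/2}))$ boxes on average.

(c) Let f(a) be a real vector indexed by the k-sets of objects, with $E\|f\|^2\le Qn$. Suppose each coordinate is a sum of functions of at most D weights. Let p be the probability that, for some balanced loading, all but J/4 coordinates of f(a) are within 1/3 of its incidence vector. Then
$$p^2\le 12QD/J+O(n^{-1/2}).$$

For k = 3, polynomial time thus reaches $R=n^{3/2}$ up to logarithms. In a polynomial range beyond that point, solutions still exist. There the logarithm of our running time matches the lower bound on degree, $R^2/n^3$, up to logarithmic factors.

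The routine prepares its exchanges before it fills most of the boxes. This is the absorption method of Rödl, Ruciński and Szemerédi [16], with small gadgets arranged on a template as in [13] and [14]. The new ingredients are gadgets which exist up to the barrier and a template which performs binary addition. The passage from instability to degree bounds follows Gamarnik, Jagannath and Wein [7]; see also [8] and [11].

## II. PRELIMINARIES

An event is *almost certain* if it fails with probability $n^{-\omega(1)}$. Polynomially many such events may be assumed simultaneously. We fix

$$c=1/(200k),\qquad \alpha=c/(10k),$$

and take δ₀ sufficiently small in terms of α and k. In Sections II–VI, R is as in Theorem 1.

Put M = R/2. Fix an integer B with $|B/k-(R+1)/2|\le Mn^{-1/3}$. The *label* of an object is its weight minus B/k, so labels have absolute value at most $M'=(1+n^{-1/3})M$.

A set is *null* if its size is divisible by k and its labels sum to zero. A *box* is a null k-set. A set is *loadable* if it can be partitioned into boxes. A *group* is a set of objects chosen without looking at their weights.

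LEMMA 1: Let $P_1,\dots,P_j$, with j ≤ k, be disjoint groups of size at most N. Consider tuples with one object from each. Almost certainly:

(i) For each choice of signs and each s, at most $L^{2j}(1+N^j/R)$ tuples have signed label sum s.

(ii) Let a given function of the labels take values in [0, θ] and vanish unless their sum is s. Let S be its total over all tuples, and put μ = ES and $b=\theta(1+N^{j-1}/R)$. Then
$$|S-\mu|\le L^{O(1)}(\sqrt{\mu b}+b).$$
The same holds with μ conditional on $P_1$, in which case $P_1$ may be replaced by a subset chosen without looking at the other groups.

PROOF: Given the first j − 1 groups, the count in (i) is a sum of independent terms, one for each object of $P_j$. Its mean is at most $N^j/R$, and each term is bounded by the count for j − 1. Chernoff's bound and induction give (i).

For (ii), reveal the groups in order. Each new conditional expectation of S is a sum of independent terms, one for each object just revealed. These terms are at most $\theta N^{j-1}/R$ before the last group, and at most $L^{2j}b$ at the last group by (i). Apply Chernoff's bound at each stage. □

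A *request* is a number $s\in\mathbb Z-(k-1)B/k$ with |s| ≤ 1.5M. It is *served* by k − 1 objects whose labels sum to s.

LEMMA 2: There is a constant C such that a group P with $|P|\ge n^{1-\alpha}$ almost certainly has the following property. Take any list of at most
$$\frac{|P|}{L^C(1+R^2/|P|^k)}$$
requests, with no value repeated more than $(1+n/R)L^3$ times. A polynomial randomized procedure almost certainly serves them by disjoint subsets of P.

PROOF: Use $L^2$ rounds. Each has its own k − 1 subgroups of size $N=\lfloor |P|/((k-1)L^2)\rfloor$. By Lemma 1(ii), every possible request has $\Omega(N^{k-1}/R)$ serving tuples in each round.

Each waiting request chooses one of its tuples uniformly, and keeps it if it meets no other choice. It suffices to show that a request has a conflict with probability at most 1/2.

By Lemma 1(i), a request chooses a given object with probability at most
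$$L^{O(1)}(1/N+R/N^{k-1}).\tag{1}$$
For k ≥ 4 this is at most $L^{O(1)}(1+R^2/N^k)/N$, which suffices.

Let k = 3. By (1), conflicts with requests of the same value have total probability o(1). For s ≠ s′, let r(y) count the objects with label y in the second subgroup. The number of pairs of choices sharing an object of the first subgroup is
$$\sum_x r(s-x)\,r(s'-x),\tag{2}$$
where x runs over the labels in the first subgroup.

Any two objects are separated by one of O(L) fixed bipartitions. Lemma 1(i), applied to differences, therefore gives $\sum_y r(y)r(y+s'-s)\le L^{O(1)}N^2/R$. Chernoff's bound over the first subgroup then bounds (2) by $L^{O(1)}(N^3/R^2+(1+N/R)^2)$, for all s ≠ s′. Division by $\Omega(N^4/R^2)$ gives a conflict probability of at most $L^{O(1)}(1+R^2/N^3)/N$ per pair. □

## III. SWITCHES

Fix a constant multiple t of k. A *task* is a pair of disjoint null t-sets $T^+,T^-$. A *switch* for the task is a set S, disjoint from both, such that $S\cup T^+$ and $S\cup T^-$ are loadable.

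LEMMA 3: Suppose $O(n^{1-\alpha}L)$ tasks are given, with each label occurring in at most $(1+n/R)L^3$ of them. Almost certainly, disjoint switches for all the tasks can be found in a new group of $O(n/L^3)$ objects, within the time bounds of Theorem 1.

The proof occupies this section.

### IIIa. Patterns

A *pattern* is a simple, k-regular, k-edge-connected bipartite graph with sides + and −, having t marked edges. For some constant K, we require that:

- every cut of at most 6t edges has a side with at most K vertices;
- the marked edges are at mutual distance greater than K.

Vertex sets of size at most K are called *small*. Delete the marked edges to obtain G = (V, E), and call their endpoints *roots*. Attach the objects of $T^+$ to the + roots and those of $T^-$ to the − roots.

Suppose distinct objects are placed on the edges of G so that the k labels at each vertex sum to zero. These objects form a switch, since each side of G supplies one of the two loadings.

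For A ⊂ V, let ∂A count the edges of G leaving A, and let ρ(A) count its roots. A small set which is connected in the pattern has 0, 1 or 2 roots. Its boundary is then at least k, k − 1 or k, respectively. Adding over components gives, for every nonempty small A,
$$\partial A\ge k-1,\qquad \partial A\ge\rho(A)+k-2,\qquad \partial A\ge\tfrac32\rho(A).\tag{3}$$
If neither A nor its complement is small, then ∂A > 5t. In particular, G is connected.

Orient the edges from + to −. The vertex equations then describe a signed flow, with supplies at the roots which total zero. By the bounds just given and the max-flow min-cut theorem, there is a solution with all values at most 2M′/3 in absolute value. Total unimodularity gives a solution z⁰ which corresponds to integer weights and has labels at most 0.7M in absolute value.

Choose a cycle basis of G in which each edge occurs $O(L^2)$ times. When $|E|=O(L^2)$, a fundamental basis will do. In general we use the theorem of Freedman and Hastings [5] that a graph of bounded degree has a cycle basis in which each edge occurs $O(\log^2|V|)$ times.

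Put $\lambda=\lfloor M/L^3\rfloor$. Let Z consist of all flows obtained by adding to z⁰ a combination of the basis cycles with integer coefficients in [−λ, λ]. All their values are possible labels.

We use a family of patterns of the same size. Each edge takes its object from a designated group of size $N=\lfloor n/L^7\rfloor$. A *copy* is a pattern from the family together with a placement of distinct objects whose labels form a member of Z. The expected number μ of copies is the same for every task.

### IIIb. Overlapping Copies

Condition on the labels of a first copy. Consider a second copy, for any task, which shares objects with it exactly on a nonempty edge set F. Let p be the number of components of G − F in the second copy. Define
$$e=2|F|-k(p-1),\qquad N_1=N/L^6,\qquad q=R/N_1^{k/2}.$$

The projection of the cycle space on F has dimension |F| − p + 1. Hence at most a fraction $(2\lambda+1)^{-(|F|-p+1)}$ of Z has prescribed values on F. Fix the second pattern, F, and the objects on F. The expected number of completions, divided by the expected number of copies of one pattern, is at most
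$$(2R/N)^{|F|}(2\lambda+1)^{-(|F|-p+1)}\le (3/L^3)^{|F|}\,N_1^{-e/2}q^{p-1}.\tag{4}$$

We claim that one of the following cases occurs.

CASE 1: e ≥ 2.

CASE 2: All components of G − F are small, and e ≥ −2t.

CASE 3: k = 3, e = 1, p ≥ 2, and some root label of the second task is a signed sum of two labels of the first copy.

If p = 1 we are in Case 1. Otherwise let A₀ be a largest component. Every other component has boundary at least k, except that a small one with exactly one root may have boundary k − 1. If there are s ≤ 2t such exceptions, then e ≥ ∂A₀ − s.

If A₀ is small we have Case 2. If neither A₀ nor its complement is small, then e > 3t. If the complement is small, (3) gives e ≥ k − 2, and e ≥ 2 when s = 0. The remaining possibility is k = 3, e = 1 and s ≥ 1. Summing the flow equations over an exceptional component gives Case 3.

We now specify the family and designate some copies as *clean*, so that:

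(S1) The expected number of clean copies of a task is (1 − o(1))μ.

(S2) Given a clean copy, the expected number of copies meeting it, summed over all tasks, is o(μ).

### IIIc. The Range $R\le n^{k/2}/L^{7k}$

Use a single pattern. Its vertices are (g, ±) for $g\in\mathbb Z_w\times\mathbb Z_{L^2}$, where w = 6t + k. Join (g, +) to (g + u, −) for
$$u\in\{(0,1),(0,0),(1,0),\dots,(k-2,0)\}.$$
This graph is connected and vertex-transitive, and hence k-edge-connected [10].

Each row and each column induces a connected subgraph. A cut of at most 6t edges divides at most 6t rows and 6t columns. The undivided rows and columns all lie on one side, so $K=2(6t)^2$ is admissible. Mark t edges far apart.

Give each edge its own group, and call every copy clean. The set F now determines the shared objects. Also q ≤ 1/2 and $\sum_F(3/L^3)^{|F|}=O(1)$. We apply (4) to the three cases.

- Case 1 contributes $O(\mu/N_1)$ per task.
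- Case 2 contributes $\mu n^{-\omega(1)}$, since $p=\Omega(L^2)$.
- Case 3 contributes $O(\mu R/N_1^2)$ for each of at most $L^{O(1)}(1+n/R)$ tasks.

The sum over tasks is o(μ), which proves (S2).

Copies can be counted and sampled uniformly in polynomial time, by dynamic programming along $\mathbb Z_{L^2}$. A state records the objects on a bounded number of edges. With a fundamental basis, membership in Z requires only the vertex equations and an interval constraint on each non-tree edge.

### IIId. The Remaining Range

Let $j=\lceil L^{50}(1+\Lambda)\rceil$. Consider unions of k perfect matchings, one of each color, between two sets of j vertices. Mark the edges of the first color at the first t vertices of the + side.

A random such graph has edge expansion bounded below by a positive constant with probability tending to one. It exceeds any fixed girth with probability bounded away from zero [12, 18]. Its marked edges are far apart with probability tending to one. Thus, for a suitable K, a positive fraction of these graphs are patterns of girth greater than K. These form our family. Each color has one group.

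Small sets now induce forests in the pattern. A small connected set A without roots therefore has ∂A = (k − 2)|A| + 2.

Call a copy clean if the only boxes among its edge objects are those at its non-root vertices.

To prove (S1), suppose the label sum on some k edges is constant on Z. Their incidence vector then lies in the cut space, so they are a disjoint union of directed cuts. Each cut has at least k − 1 edges, so there is just one. Its small side is either a single non-root vertex or, when k = 3, a root and a neighbor. The latter cut is not directed.

Every other k-set of edges is therefore null for at most a fraction 1/(2λ + 1) of Z. Since $(kj)^k=o(\lambda)$, (S1) follows.

For (S2), let S be the set of non-root vertices isolated in G − F, and put v = |S|. Let u count the edges of F which do not have both ends in S. The number U = 2|F| − kv of ends of F outside S satisfies u ≤ U ≤ 2u. All but at most 2t + 1 components outside S have boundary at least k + 1. Hence
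$$p-v\le \frac{U}{k+1}+2t+1,\qquad e=U-k(p-v-1)\ge\frac{u}{k+1}-2kt.\tag{5}$$

Since the first copy is clean, each vertex of S carries the same box as a vertex of the first copy. These vertices induce the same colored graph in both copies, with at least (kv − u)/2 edges. For given v and u, we count as follows.

- The vertex set in the first copy is determined, up to complement, by its boundary of at most u edges. This gives at most $2(kj+1)^u$ choices.
- Its position in the second pattern has at most $(2j)^v$ choices.
- The fraction of patterns containing the prescribed edges is $O((3/j)^{(kv-u)/2})$.
- The other u edges of F and their objects have at most $(kj)^{2u}$ choices.

Our choice of j gives $q=o(j^{(k-2)/2})$. By (4) and (5), the contribution for given v, u and e is at most
$$\mu\,2^{-v}j^{O(u+1)}N_1^{-e/2}.$$

In Case 1, (5) gives u = O(e), so the total is $\mu j^{O(1)}/N_1$ per task. Outside Case 1 we have u = O(1). Case 2 then forces v ≥ 2j − O(1), and its contribution is negligible. Case 3 contributes $\mu j^{O(1)}N_1^{-1/2}$ for each of $O(j^2L^3)$ tasks.

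Choose δ₀ so small that these fixed powers of j are below $n^{\alpha/2}$. Then (S2) holds.

The patterns, suitable cycle bases and all copies can be found by enumeration in time $\exp(jL^{O(1)})$.

### IIIe. Completion of the Proof

Use $L^2$ rounds, with new groups in each. By (S1), (S2) and Chebyshev's inequality, a task has at least μ/2 clean copies with probability 1 − o(1).

Every waiting task with that many chooses one uniformly, and keeps it if it meets no other choice. For a given task, the probability of a conflict is at most the expected number of overlapping pairs divided by $(\mu/2)^2$. This is o(1) by (S2).

The expected number of waiting tasks is thus at least halved in each round. Almost certainly none remains. □

## IV. AN ADDING NETWORK

LEMMA 4: Let X be a group whose size is a perfect square between $n^{1-\alpha}$ and $2n^{1-\alpha}$. In a new group of $O(n/L^2)$ objects we can almost certainly construct a set A, within the time bounds of Theorem 1, such that A ∪ Y is loadable for every null Y ⊂ X. Given Y, the loading is found in polynomial time.

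PROOF: The *value* of a set is the pair (size modulo k, sum of labels). Write B = kb + κ with 0 ≤ κ < k, and put
$$v_0=(1,-\kappa/k),\qquad v_i=(0,2^{i-1})\quad(1\le i\le h),$$
where h is the bit length of the largest possible |weight − b|. Then $kv_0=-\kappa v_1$, and $2v_i=v_{i+1}$ for i ≥ 1. Put $m_0=k$ and $m_i=2$ for i ≥ 1.

Each x ∈ X has value $\sum_i c_i(x)v_i$, where $c_0=1$ and the other $c_i$ are binary digits with a common sign.

*The network.* Take a multigraph of bounded degree on X in which every set X′ of at most half the vertices has at least 4k|X′| boundary edges. Repeating the edges of a Gabber–Galil expander [6] provides one. Form a network with nodes (x, i), 0 ≤ i ≤ h, and the following arcs:

1. from (x, i) to (x, i + 1), one arc of value $\sum_{l>i}c_l(x)v_l$;
2. from (x, i) to (x, i + 1), k arcs of value $m_iv_i$ and k of value $-m_iv_i$;
3. for each expander edge xy, one arc of value $v_i$ in each direction between (x, i) and (y, i).

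An arc carries either its full value or nothing. Let each x in a null set Y supply its value at (x, 0). We show that arcs can be activated so that every node is balanced.

First activate the arcs of type 1 for all x ∈ Y. This leaves a surplus $c_i(x)v_i$ at each of their nodes. Then treat the levels in increasing order. Measured in units of $v_i$, the surpluses at level i will be at most k + 1 in absolute value, and their total $S_i$ will satisfy $|S_i|\le k|X|$.

Because Y is null, $S_i$ is divisible by $m_i$ for i < h, and $S_h=0$. For i < h, activate $|S_i|/m_i$ arcs of type 2 with the appropriate sign, spread evenly over X. This uses at most one arc per node at level 0 and at most k at other levels. The stated bounds then hold at level i + 1.

The surpluses left at level i total zero and are at most 4k in absolute value. The expansion condition and the integral max-flow theorem allow us to cancel them with arcs of type 3.

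*Realization by objects.* For an arc of value v, obtain two disjoint sets of objects, called *tokens*, of values v and −v. Assign the first to the head of the arc and the second to its tail. Assign x to (x, 0).

The label sum required of a token is at most M′ + 1 in absolute value. To make the token, take between 1 and k new objects with labels in [−M/(4k), M/(4k)], the number being fixed by the required size modulo k. Complete it by a request for k − 1 further objects. Single boxes are made in the same way.

We need $O(|X|L)$ requests. Given X, they are independent with point probabilities O(1/R). Lemma 2 therefore serves them from a group of size $\lfloor n/L^2\rfloor$.

List every null subset of the objects assigned to a node. List also the union of the two tokens of each arc. All these sets have size at most a constant multiple t of k.

For each listed set T, pad T with new boxes to a t-set $T^+$, and let $T^-$ consist of t/k new boxes. Each object occurs in O(1) of these tasks. By Lemmas 1(i) and 3, we obtain disjoint switches $S_T$. Put
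$$Q_T=S_T\cup T^-\cup(T^+\setminus T).$$
Both $Q_T$ and $Q_T\cup T$ are loadable.

Let A consist of all tokens and all sets $Q_T$. Given Y, balance the network. At each node, the assigned tokens of active arcs, together with the supplied object if there is one, form a null set. The two tokens of each inactive arc form another. These listed sets partition the tokens and Y. Load each of them with its $Q_T$, and load every other $Q_T$ alone. □

Taking Y empty shows that A is null.

## V. LOADING MOST OF THE OBJECTS

The objects left unused by Lemma 4 are no longer random. We compensate for them with the following lemma, which is a statement about complete mixability in the sense of Wang and Wang [17].

LEMMA 5: There is η > 0 with the following property. If a probability density f on [−1, 1] has mean zero and |f − 1/2| ≤ η, then some random vector $(x_1,\dots,x_k)$ has sum zero and all marginal densities f.

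PROOF: It suffices to obtain the right average marginal, since we may permute the coordinates at random. On the hyperplane $\sum x_i=0$, put $u_i=x_i+x_1/(k-1)$ for i ≥ 2. Let Ω be the region $|x_1|\le1$, $0.1\le\|u\|_\infty\le0.2$.

We first find a law with uniform average marginal which dominates a positive multiple of Lebesgue measure on Ω. For k = 3, take the density proportional to $\max_i|x_i|$ on the zero-sum section of the cube. Its marginal at x is proportional to $x^2+(1-x^2)=1$, and $\max_i|x_i|\ge0.1$ on Ω.

For k ≥ 4, use the uniform law on Ω with a small probability. Its marginals are bounded and symmetric. With the remaining probability use pairs (y, −y), together with one triple of the preceding kind if k is odd. Choose the symmetric density of y to make the average marginal uniform.

Now let ψ be a smooth probability density for u, supported in $0.1\le\|u\|_\infty\le0.2$ and invariant under negation and permutations. Since f − 1/2 has zero integral and zero first moment, there is H with H″ = k(f − 1/2) and H = H′ = 0 at ±1. Add to our law the signed density
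$$(\partial_1-\partial_2)(\partial_1-\partial_3)\,[H(x_1)\psi(u)].$$
Integration by parts shows that its first marginal is H″ and its other marginals vanish. It is supported in Ω and has size O(η), so the sum is nonnegative for small η. □

LEMMA 6: Let P be a group of $kn_0$ objects, where $n^{1-c}\le n_0\le n$. Let W be a subset of another group, chosen without looking at P. Suppose that |W| = o(n₀) and that its label sum is at most $Mn^{2/3}$ in absolute value. Almost certainly, all but $n^{1-c}$ objects of P ∪ W can be placed in disjoint boxes in polynomial time.

PROOF: Put $\gamma=n^{-2c}$. We construct a fractional loading and then round it.

*A continuous plan.* Measure labels in units of M. Give x ∈ W the k − 1 partners $-x/(k-1)+u_i$, where u has density ψ. Let h be the sum of the marginal densities of all these partners. Put
$$m=n_0-\frac{k-1}{k}|W|,\qquad f=\frac{kn_0/2-h}{km}.$$
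Then f is a probability density with bounded Lipschitz constant. It equals 1/2 + o(1) and has mean $O(n^{-1/4})$. Subtract a linear term to make the mean zero. Lemma 5 then gives a law for m boxes lying entirely in P.

*Passage to integers.* Scale this law by (1 − 2kγ)M, and round to labels of sum zero. Add independent uniform integers from [−γM, γM] to all coordinates but the last, and subtract their sum from the last. Treat the partners of each x ∈ W in the same way, with scale M and sum −x. Call the resulting laws π and $\pi_x$.

Each marginal probability is at most the corresponding continuous density plus O(γ), divided by M. Moreover,
$$\pi\le(\gamma M)^{-(k-1)},\qquad \pi_x\le(\gamma M)^{-(k-2)}.$$

*The fractional loading.* Split P into k groups of size n₀. Give a tuple with one object from each group and labels y the mass $m\pi(y)(R/n_0)^k$. For x ∈ W and each choice of k − 1 groups, give x with partners y the mass $\pi_x(y)(R/n_0)^{k-1}/k$.

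Given its label, an object of P has expected mass at most
$$\frac{2(kmf+h)}{kn_0}+O(\gamma)=1+O(\gamma).$$
An object of W has expected mass 1. The expected total mass is $m+|W|=|P\cup W|/k$.

Each box has mass $O(\gamma^{-k}R/n_0^{k-1})$. Lemma 1 therefore shows that almost certainly:

- every object has mass at most 1 + O(γ);
- every pair of objects has mass at most $n^{-0.4}$;
- the total mass is $(1-O(\gamma))|P\cup W|/k$.

Masses with these properties can be found by linear programming.

*Rounding.* Retain each box independently with probability $n^{1/3}$ times its mass. Almost certainly, the resulting hypergraph has maximum degree $D=(1+O(\gamma))n^{1/3}$, average degree (1 − O(γ))D, and pair degrees at most $L^2$.

To make it regular, take $D^2$ copies indexed by $(y,z)\in\mathbb Z_D^2$. For each unit of missing degree at an object x, introduce dummy vertices (i, l), with 1 ≤ i < k and $l\in\mathbb Z_D$. Put copy (y, z) of x in a new edge with the k − 1 dummies (i, z − iy). The result is D-regular, has pair degrees at most $L^2$, and has a fraction O(γ) of dummy vertices.

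We now use the theorem of Bennett and Bohman [1]. It concerns a k-uniform, D-regular hypergraph on V vertices with pair degrees at most Δ, where D/Δ exceeds every power of log V. It states that the random greedy matching leaves uncovered a fraction at most $(\Delta/D)^{1/(2(k-1))+o(1)}$, with probability tending to one.

Here that fraction is below γ. Discard the edges containing dummies and take the best of the $D^2$ copies. This leaves $O(\gamma n)\le n^{1-c}$ objects. Repeating the greedy procedure $L^2$ times makes success almost certain. □

## VI. THE ROUTINE

Write the total weight as (n − r)B + rB′, where B′ = B ± 1 and 0 ≤ r ≤ n/2.

STEP 1: Set aside a group X and construct A by Lemma 4. Let W contain the objects reserved for that construction but not used in A.

STEP 2: Apply Lemma 6 to a new group of $k(r+\lceil n^{1-c}\rceil)$ objects, with B′ in place of B and with no extra objects. Keep exactly r of the resulting boxes.

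STEP 3: Apply Lemma 6, with load B, to W and the objects not yet examined. Omit fewer than k objects if divisibility requires it.

STEP 4: Use Lemma 2 to complete each object left over in Steps 2 and 3 to a box, taking k − 1 partners from X.

STEP 5: Let Y be the unused part of X. Balance the network and load A ∪ Y.

PROOF OF THEOREM 1: Almost certainly, B and B′ lie in the range assumed in Section II. There are polynomially many possible triples (B, B′, r). We may therefore analyze each as if it were fixed in advance and take a union bound.

We have $|W|=O(n/L^2)$. Since A is null, W has the same label sum as the whole group reserved for its construction. Hoeffding's inequality bounds this sum by $Mn^{2/3}$ in absolute value. Thus Steps 2 and 3 succeed.

They leave $O(n^{1-c})$ objects. Lemma 2 permits at least $n^{1-(k+2)\alpha}$ requests from X, which is more than enough. The multiplicity condition follows from Lemma 1(i). The lemma holds for every list of requests, so it does not matter that this list depends on X.

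After Step 4, exactly r boxes have load B′ and all other completed boxes have load B. The total weight forces A ∪ Y to be null. Hence Y is null, and Step 5 succeeds.

All operations are polynomial except the enumeration in Section IIId, which is needed only in case (b). □

## VII. THE LIMIT OF LOCAL EXCHANGE

PROOF OF THEOREM 2: (a) The lists a and a′ have the same total, so their balanced loadings have loads B or B + 1 for the same B. We first discard three unlikely events.

- B is farther than $O(RL/\sqrt n)$ from its mean. This has negligible probability.
- Some nonempty proper subset of the k redrawn objects changes its weight by at most n. Given the sum of all k weights, the largest point probability of a subset sum has expectation at most k/R. This event therefore has probability O(n/R).
- The sum of the k weights is within ξR of an extreme value, where $\xi=n^{-1/(2k)}$. This has probability $O(n^{-1/2})$.

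Suppose loadings of a and a′ differ in at most J boxes. Form a bipartite multigraph whose vertices are the boxes of the two loadings and whose edges are the objects. A component has j boxes on each side, with j ≤ max(1, J), and its total weight changes by at most j. Since the second event was excluded, one component contains all k redrawn objects.

The number of possible such components is at most
$$\binom{kn}{k(j-1)}\left(\frac{(kj)!}{k!^{\,j}\,j!}\right)^2\le C^j(n^kj^{k-2})^{j-1}.\tag{6}$$

Fix one of them, a value of B, and the change a′ − a. There are $4^j$ choices for the 2j loads. Each gives a system of rank 2j − 1 in the weights a, because the graph is connected and bipartite. Independent uniform weights satisfy it with probability at most $R^{-(2j-1)}$.

Outside the third event, each change has conditional probability $O((\xi R)^{-(k-1)})$. Summing over the $O(R^{k-1})$ changes costs a factor $O(\xi^{-k})=O(\sqrt n)$.

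For small c₀, the component contains at most half of the objects. Given their weights, the total yields the specified B with probability $O(\sqrt n/R)$. Summing over B costs a factor O(L).

By (6), the probability that such a component exists is at most
$$O\!\left(\frac{\sqrt n\,L}{R}\right)\sum_{1\le j\le\max(1,J)}\left(\frac{C'n^kj^{k-2}}{R^2}\right)^{j-1}.$$
The sum is bounded when c₀ is small. Since $R\ge n^{3/2}$, part (a) follows.

(b) Condition on the random bits, the choice of the k objects, their weight sum, and all other weights. The lists a and a′ are then independent and identically distributed. By Jensen's inequality, the algorithm succeeds on both with probability at least p². Apply (a).

(c) The same argument shows that, with probability at least $p^2-O(n^{-1/2})$, the vectors f(a) and f(a′) approximate incidence vectors which differ in more than 2J coordinates. In that event,
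$$\|f(a)-f(a')\|^2\ge(2J-J/2)/9=J/6.$$

The expectation of the left side is twice the mean conditional variance of f, under the conditioning in (b). Dropping the condition on the weight sum can only increase this variance.

In the Efron–Stein decomposition of f, each term involves at most D weights. It meets the k chosen objects with probability at most D/n. Hence
$$E\|f(a)-f(a')\|^2\le 2(D/n)\,E\|f\|^2\le 2QD.$$
Comparing the two bounds proves (c). □

## VIII. CONCLUSIONS

With k objects per box, exchanges prepared in advance solve the random loading problem in polynomial time for R from $\sqrt n$ up to nearly $n^{k/2}$. This is about the square root of the number of ways to choose the contents of one box. Just beyond that point, exchanges of $\Lambda L^{O(1)}$ boxes suffice to construct a solution. Changes to Ω(Λ) boxes are necessary even to accommodate k redrawn weights.

Theorem 2 does not exclude all polynomial algorithms, and we do not claim that our routine has low degree or low sensitivity. Its polynomial exponent is large, and it has not been tested computationally. We have not determined whether the bound in Theorem 1(b) persists as R approaches $n^{k-1}$.
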